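\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fW}{\mathfrak W}
\newcommand{\eins}{\mathbf 1}
\newcommand{\uchi}{\underline{\chi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
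\title{Maximal-error capacities and the strong converse problem for
arbitrarily varying classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study message transmission with deterministic codewords and the maximal error criterion over
arbitrarily varying channels with a finite input alphabet and a finite-dimensional quantum output.
The jammer knows the codeword but does not observe the outputs. It either selects channel states from
an arbitrary set, or feeds a possibly entangled state into finite-dimensional input ports.
For both jammers we characterize the capacity at each error level below $1/2$ by a worst-case
Holevo quantity and the zero-error capacity of a graph within a type. We also give a single-letter
formula for the limit of the capacity as the error level tends to one. This yields a necessary and
sufficient condition for the strong converse, which turns out to be equivalent to additivity with
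all memoryless classical-quantum channels and to stability under perturbations in an enlarged output
space. For error levels above $1/2$ and a classical jammer we prove upper and lower bounds. They
locate the level at which the capacity becomes positive, and they meet near one if all outputs are
uniformly positive definite. We do not show that they meet in general.
\end{abstract}

\section{Introduction}\label{sect:introduction}
An arbitrarily varying channel describes a link whose noise is chosen, use by use, by a jammer. What
can be sent over such a link depends strongly on the resources that sender and receiver share. With
shared entanglement the picture is very regular. Boche, Jan\ss en and Kaltenstadler \cite{bjk} found a
single-letter formula for the assisted capacity of every arbitrarily varying quantum channel. They
deduced that this capacity is additive, stable under perturbations, and subject to a strong converse,
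so that tolerating a fixed error $\lambda<1$ does not raise the rate. They also point out that the
strong converse is an open question without assistance, and that Ahlswede posed it for classical
channels in his Shannon Lecture of 2006.

We take up this question for the maximal error criterion and for channels with a finite classical
input alphabet and a finite-dimensional quantum output. Each message is represented by one codeword,
and has to be decoded reliably whatever the jammer does. In effect, the jammer knows the codeword.
We admit a \emph{classical jammer}, which picks a channel from an arbitrary set in each use, and a
\emph{quantum jammer}, which controls a finite-dimensional input port and may entangle its inputs
across uses. Neither of them observes the outputs.

Two obstacles arise. The problem contains Shannon's zero-error problem \cite{ahlswede70}, so a general
answer has to refer to the capacity of a graph. The second obstacle is of quantum origin. Classical
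decoders for this problem first list the plausible codewords and then compare them with each other,
reading the output many times. The corresponding quantum tests do not commute. Since the jammer knows
the codeword, one cannot assume that testing a wrong codeword leaves the output undisturbed.

Our results are as follows. For both jammers and each $\lambda<1/2$ the capacity equals
\[
 \max_p\ \min\{\uchi(p),\Theta_1(p)\},
\]
where $\uchi(p)$ is the smallest Holevo quantity the jammer can enforce, and $\Theta_1(p)$ is the
zero-error capacity of the confusability graph within the type $p$. As $\lambda\to1$, the capacity tends
to $\max_p\uchi(p)$. The strong converse therefore holds if and only if these two numbers agree. We
show that the three properties established in \cite{bjk} stand or fall together in our setting: a
channel obeys the strong converse exactly if its capacity is additive with all memoryless
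classical-quantum channels, and exactly if its capacity is stable under perturbations in an enlarged
output space.

For a classical jammer we also bound the capacity at the error levels above $1/2$. The bounds determine
the level at which the capacity becomes positive. If all outputs are uniformly positive definite, they
determine the capacity on an interval ending at $\lambda=1$. They also give a qubit example whose
capacity has a single jump, at $1/2$. We do not determine the capacity for all channels at
$\lambda\geq1/2$, a task which contains the trifference problem (Remark \ref{rem:trifference}).

The main tool is a one-shot decoding theorem (Proposition \ref{prop:decoder}). It turns noncommuting
plausibility and comparison tests into a single measurement, after removal of a controlled share of the
messages.

\subsection*{Related work}
For classical channels under the maximal error criterion, Kiefer and Wolfowitz \cite{kiefer62}
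characterized positivity of the capacity, and Ahlswede and Wolfowitz \cite{aw70} solved the case of
binary outputs. Ahlswede \cite{ahlswede80} found the capacity when no two input letters can be
confused. Csisz\'ar and K\"orner \cite{ck81} extended this result and introduced the capacity of a graph
within a type. The idea of listing candidates and then comparing them comes from these two papers.
For $L=1$ and commuting outputs, the lower bound in Theorem \ref{thm:levels} is that of \cite{ck81}.
Ahlswede \cite{ahlswede93} showed that lists of constant size allow rates close to the classical version
of $\max_p\uchi(p)$. Guessing a member of the list then gives the classical case of the limit
$\lambda\to1$. Zero-error list codes were studied by Elias \cite{elias88}. Our theorems include commuting
outputs, but our subject is the quantum case and the dependence on $\lambda$.

For classical-quantum channels, the average error capacity is due to Ahlswede and Blinovsky
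\cite{ab07}. Bjelakovi\'c, Boche, Jan\ss en and N\"otzel \cite{bbjn} proved a strong converse for the
random code capacity, and a criterion for positivity of the maximal error capacity. Beyond this
criterion we know of no earlier general coding theorem for deterministic codewords and maximal error,
not even a counterpart of \cite{ahlswede80}. The number $\max_p\uchi(p)$ occurs in \cite{bcc19} as the
capacity with secret shared randomness against a jammer who sees the input. Quantum jammers were
treated under the average error criterion in \cite{bdnw,belzig24,cyb25}. For memoryless
finite-dimensional quantum channels without a jammer, the strong converse was recently proved in
\cite{ct26,bt26}.

Several ingredients of the proofs are borrowed. Approximate intersections of projections were used by
Sen \cite{sen11}, and approximate unions by Harrow, Lin and Montanaro \cite{hlm17} and by Anshu, Jain and
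Warsi \cite{ajw19}. Our plausibility tests are Hayashi's universal projections \cite{hayashi09}, which we
analyze with the fidelity-weighted de Finetti argument of \cite{dsw16}. The codewords for
$\lambda<1/2$ form a random tree code, a device familiar from sequential decoding \cite{gallager68}.

\section{Notation and conventions}\label{sect:notation}
Hilbert spaces have finite dimension, and logarithms are to base two. We write $\cS(\cH)$ for the states
on $\cH$ and $\cC(\cJ,\cH)$ for the quantum channels from $\cJ$ to $\cH$. A \emph{test} is an operator
$0\leq Q\leq\eins$, and $Q^c:=\eins-Q$. In operator inequalities, numbers stand for multiples of $\eins$.
For commuting Hermitian $A,B$, the projection onto the nonnegative eigenspaces of $A-B$ is
$\{A\geq B\}$, and similarly for strict inequalities. The operator norm is $\|\cdot\|$, while $\dist$
refers to the trace norm. For a channel $Z$ with adjoint $Z^\ast$ and $A\geq0$ we put
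\[
 Z[A]:=\|Z^\ast(A)\|=\max_\sigma\ \tr(A\,Z(\sigma)).
\]
A state is regarded as a channel with one-dimensional input.

The distributions on a finite set $\cX$ form $\fP(\cX)$. The words of type $q$ in $\cX^n$ form $T_q^n$,
and $\fS_n$ is the group of permutations of $n$ positions. We use the standard type counting bounds
\cite{ckbook}. Shannon and von Neumann entropy are denoted by $H$ and $S$. A classical-quantum (cq)
channel is a map $V:\cX\to\cS(\cH)$. We put $V_x:=V(x_1)\otimes\dots\otimes V(x_n)$ for $x\in\cX^n$, and
\[
 \chi(p,V):=S\Big(\sum_ap(a)V(a)\Big)-\sum_ap(a)S(V(a)).
\]

\section{Basic definitions and main results}\label{sect:definitions}
Fix a finite alphabet $\cX$ and an output space $\cH$ of dimension $d$. An \emph{arbitrarily varying cq
channel} (AVcqC) $\fW$ is given in one of two ways. In both, we specify the set $\cO(x)$ of possible
outputs for $x\in\cX^n$, and a compact convex set $K_a\subset\cS(\cH)$ for each letter $a$.
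\begin{itemize}
 \item \emph{Classical jammer.} Here $\fW=\{W_s\}_{s\in S}$ is any nonempty set of cq channels. The set
 $\cO(x)$ consists of the states $\bigotimes_iW_{s_i}(x_i)$ with $s^n\in S^n$, and $K_a$ is the closed
 convex hull of $\{W_s(a)\}_{s\in S}$.
 \item \emph{Quantum jammer.} Here $\fW=(\cN_a)_{a\in\cX}$ with $\cN_a\in\cC(\cJ,\cH)$. The set $\cO(x)$
 is the image of $\cS(\cJ^{\otimes n})$ under $\cN_x:=\bigotimes_i\cN_{x_i}$, and $K_a:=\cN_a(\cS(\cJ))$.
\end{itemize}

\begin{definition}
An \emph{$(n,M)$-code} is a family $(u_m,D_m)_{m=1}^M$ of words $u_m\in\cX^n$ and tests $D_m$ on
$\cH^{\otimes n}$ with $\sum_mD_m\leq\eins$. Its \emph{maximal error} is
\[
 \max_m\ \sup_{\rho\in\cO(u_m)}\tr(D_m^c\rho).
\]
For $\lambda\in(0,1)$ let $N(n,\fW,\lambda)$ be the largest $M$ for which an $(n,M)$-code with maximal
error at most $\lambda$ exists. We set
\[
 C(\fW,\lambda):=\liminf_{n\to\infty}\tfrac1n\log N(n,\fW,\lambda),\qquad
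 C^+(\fW,\lambda):=\limsup_{n\to\infty}\tfrac1n\log N(n,\fW,\lambda).
\]
The \emph{capacity} is $C(\fW):=\inf_\lambda C(\fW,\lambda)$. The \emph{strong converse} holds for $\fW$ if
$C^+(\fW,\lambda)=C(\fW)$ for all $\lambda\in(0,1)$.
\end{definition}

The information the jammer has to let through is measured by
\[
 \uchi(p):=\min\{\chi(p,V):\ V(a)\in K_a\text{ for all }a\},\qquad C_\infty(\fW):=\max_{p\in\fP(\cX)}\uchi(p).
\]
The function $\uchi$ is continuous and concave. The next definition describes the combinatorial side.

\begin{definition}
A set or tuple of letters is \emph{confusable} if the corresponding sets $K_a$ have a common point. A
position \emph{separates} a tuple of words if their letters at this position are not confusable. For
an integer $L\geq1$, let $\alpha_L(n,q)$ be the largest size of a subset of $T_q^n$ in which any $L+1$
distinct words are separated by some position, and put
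\[
 \Theta_L(p):=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\log\max_{\|q-p\|_1\leq\delta}\alpha_L(n,q).
\]
\end{definition}
Each $\Theta_L$ is upper semicontinuous, so the maxima below are attained. The number $\Theta_1(p)$ is the
capacity within the type $p$ \cite{ck81} of the graph whose edges are the confusable pairs.

\subsection{Error levels below one half}
\begin{theorem}\label{thm:small}
Let $\fW$ be an AVcqC with a classical or a quantum jammer. For $0<\lambda<1/2$,
\begin{equation}\label{eq:main}
 C(\fW,\lambda)=C^+(\fW,\lambda)=C(\fW)=\max_{p\in\fP(\cX)}\min\{\uchi(p),\Theta_1(p)\}.
\end{equation}
Each smaller rate is achieved with exponentially decreasing maximal error.
\end{theorem}

\begin{remark}\label{rem:disjoint}
The right-hand side depends only on the sets $K_a$. Entangled jamming strategies therefore do not lower
the capacity for $\lambda<1/2$. If the sets $K_a$ are pairwise disjoint, then
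$\Theta_1(p)=H(p)\geq\uchi(p)$, and $C(\fW)=C_\infty(\fW)$ is given by a single-letter formula. In general
\eqref{eq:main} is not single-letter, because of $\Theta_1$.
\end{remark}

\subsection{Large error levels and the strong converse}
\begin{theorem}\label{thm:large}
Let $\fW$ be an AVcqC with a classical or a quantum jammer. For $0<\lambda<1$,
\[
 C_\infty(\fW)-(1-\lambda)\log d\ \leq\ C(\fW,\lambda)\ \leq\ C^+(\fW,\lambda)\ \leq\ C_\infty(\fW).
\]
\end{theorem}

For a cq channel $V$ with finite alphabet and no jammer, let $\fW\otimes V$ denote the parallel use of
$\fW$ and $V$. Recall that $C(V)=\max_p\chi(p,V)$, see e.g.\ \cite{winter99}. We measure the distance between two
AVcqCs by the largest Hausdorff distance between corresponding sets $K_a$.

\begin{corollary}[Strong converse, additivity and stability]\label{cor:equiv}
For an AVcqC $\fW$ with a classical or a quantum jammer, the following are equivalent.
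\begin{enumerate}
 \item The strong converse holds for $\fW$.
 \item Some maximizer $p$ of $\uchi$ satisfies $\Theta_1(p)\geq\uchi(p)$.
 \item $C(\fW\otimes V)=C(\fW)+C(V)$ for each cq channel $V$.
 \item The capacity, as a function on the AVcqCs with alphabet $\cX$ and output space
 $\cH\oplus\mathbb C^{\cX}$, is continuous at $\fW$.
\end{enumerate}
\end{corollary}

To describe the levels between $1/2$ and $1$, define the single-letter quantity
\[
 \Gamma_L(p):=\frac1L\min_\pi\big((L+1)H(p)-H(\pi)\big).
\]
Here $\pi\in\fP(\cX^{L+1})$ is supported on confusable tuples, and all of its $L+1$ marginals equal $p$.

\begin{theorem}\label{thm:levels}
Let $L\geq1$ be an integer and $0<\lambda<1$.
\begin{enumerate}
 \item If $\lambda<1-\frac1{L+1}$, then $C^+(\fW,\lambda)\leq\max_p\min\{\uchi(p),\Theta_L(p)\}$ for either jammer.
 \item If $\lambda>1-\frac1L$ and the jammer is classical, then
 $C(\fW,\lambda)\geq\max_p\min\{\uchi(p),\Gamma_L(p)\}$.
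\end{enumerate}
\end{theorem}

If the whole alphabet is confusable, then $C_\infty(\fW)=0$ and all capacities vanish. Otherwise
$\uchi(p)>0$ for each $p$ of full support, and we have the following.

\begin{corollary}[Both ends of the capacity function]\label{cor:ends}
Let the jammer be classical, and suppose that $\cX$ is not confusable.
\begin{enumerate}
 \item Let $h$ be the least size of a set of letters which is not confusable. Then $C^+(\fW,\lambda)=0$ for
 $\lambda<1-\frac1{h-1}$, and $C(\fW,\lambda)>0$ for $\lambda>1-\frac1{h-1}$.
 \item Suppose that $\tau\geq t/d$ for some $t>0$ and all $\tau\in\bigcup_aK_a$. Then
 $C(\fW,\lambda)=C^+(\fW,\lambda)=C_\infty(\fW)$ for $\lambda>1-1/L$, where
 $L:=\lceil|\cX|/(t\,C_\infty(\fW))\rceil$.
\end{enumerate}
\end{corollary}

Example \ref{ex:triangle} shows that the level $1/2$ in Theorem \ref{thm:small} cannot be raised, even for
channels of positive capacity.

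\section{Proofs}\label{sect:proofs}
\subsection{A decoder built from noncommuting tests}
We begin with approximate versions of intersection and union. The exact inequality $V\leq\Pi$ in the
first part matters, because we will sum it over exponentially many messages.

\begin{lemma}[cf.\ \cite{sen11,hlm17,ajw19}]\label{lem:logic}
Let $0<\eta\leq1$.
\begin{enumerate}
 \item For a projection $\Pi$ and a test $Q$ there is a projection $V$ with
 \[
  V\leq\Pi,\qquad V\leq2Q+2\eta,\qquad V^c\leq3\eta^{-1}(\Pi^c+Q^c).
 \]
 \item For projections $V_1,\dots,V_k$ there is a projection $Q$ with $Q\leq\eta^{-1}\sum_jV_j$ and
 $Q^c\leq2V_j^c+2\eta$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, consider $\Pi Q^c\Pi$ on the range of $\Pi$, and let $V$ be its spectral projection
for $[0,\eta]$. Then $\|VQ^c\|^2\leq\|VQ^cV\|\leq\eta$. Hence $\|Vv\|\leq\|Qv\|+\sqrt\eta\,\|v\|$ for each
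vector $v$, and squaring gives $V\leq2Q+2\eta$. Moreover, $\Pi-V\leq\eta^{-1}\Pi Q^c\Pi$. The triangle
inequality $\|\sqrt{Q^c}\,\Pi v\|\leq\|\sqrt{Q^c}\,v\|+\|\Pi^cv\|$ gives $\Pi Q^c\Pi\leq2Q^c+2\Pi^c$, and the
bound on $V^c=\Pi^c+(\Pi-V)$ follows.

For the second claim take $Q:=\{\sum_jV_j>\eta\}$. Then $\|Q^cV_j\|^2=\|Q^cV_jQ^c\|\leq\eta$, so that
$\|Q^cv\|\leq\|V_j^cv\|+\sqrt\eta\,\|v\|$.
\end{proof}

\begin{theorem}[Operator Chernoff bound, \cite{tropp12}, Theorem 1.1]\label{thm:chernoff}
Let $X_1,\dots,X_k$ be independent random operators on a space of dimension $D$, with $0\leq X_i\leq a$ and
$\sum_i\mathbb EX_i\leq\mu$. For $t>0$,
\[
 \Pr\Big(\big\|\textstyle\sum_iX_i\big\|\geq t\Big)\leq D\,(e\mu/t)^{t/a}.
\]
\end{theorem}

\begin{lemma}\label{lem:thinning}
Let $\cA,\cM$ be finite sets and $0<a\leq\Lambda$. For each $\alpha\in\cA$ let $(X_{\alpha,m})_{m\in\cM}$ be
operators on a space of dimension at most $D$, with $0\leq X_{\alpha,m}\leq a$ and
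$\sum_mX_{\alpha,m}\leq\Lambda$. There is $\cM'\subset\cM$ with $|\cM'|\geq a|\cM|/\Lambda-1$ and
\[
 \sum_{m\in\cM'}X_{\alpha,m}\leq a\big(\log(D|\cA|)+6\big)\qquad(\alpha\in\cA).
\]
\end{lemma}
\begin{proof}
Keep each $m$ independently with probability $a/\Lambda$, and put $\ell:=\log(D|\cA|)+6$. By Theorem
\ref{thm:chernoff} with $\mu=a$, one of the operator inequalities fails with probability at most
$D|\cA|(e/\ell)^\ell\leq2^{-6}$. A binomial variable is at least the integer part of its mean with
probability at least $1/2$.
\end{proof}

We now describe the one-shot setting. Let $\cM$ be a finite set of messages and $L\geq1$. Let $\cZ$ be a
finite family of channels with a common output space and input dimensions at most $D$. Each $Z\in\cZ$
carries a label $m(Z)\in\cM$, and represents outputs which may occur when $m(Z)$ is sent. We are given
projections $\Pi_m$ and tests $Q_{m,w}$ for $m\in\cM$ and $w\in\cM^L$. One should read $\Pi_m$ as ``$m$ is
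plausible'', and $Q_{m,w}$ as ``$m$ loses the comparison with $w_1,\dots,w_L$''. Given $\epsilon\in(0,1)$, we
say that $w$ \emph{refutes $m$ at $Z$} if
\[
 Z[Q_{m,w}^c]\leq\epsilon\qquad\text{and}\qquad Z[\Pi_{w_j}^c]\leq\epsilon\quad(1\leq j\leq L).
\]

\begin{proposition}\label{prop:decoder}
Suppose that $\sum_m\Pi_m\leq\Lambda$ with $\Lambda\geq1$, and that each $Z\in\cZ$ has the following properties.
\begin{enumerate}
 \item[(a)] $Z[\Pi_{m(Z)}^c]\leq\epsilon$, and $Z[Q_{m(Z),w}]\leq\epsilon$ for all $w\in\cM^L$.
 \item[(b)] Each set $B$ of $L+1$ messages has a member which is refuted at $Z$ by some
 $w\in(B\cup\{m(Z)\})^L$.
\end{enumerate}
Put $\ell:=\log(D|\cZ||\cM|^L)+6$. Then there are $\cM'\subset\cM$ with
$|\cM'|\geq(\epsilon/\Lambda)^{L+1}|\cM|-(L+1)$ and tests $(D_m)_{m\in\cM'}$ with $\sum_mD_m\leq\eins$, such that
\[
 \tr\big(D_{m(Z)}Z(\sigma)\big)\ \geq\ \frac1L-5\ell^2\epsilon^{4^{-(L+2)}}
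\]
for each $Z$ with $m(Z)\in\cM'$ and each input state $\sigma$.
\end{proposition}
\begin{proof}
We may assume $5\ell^2\epsilon^{4^{-(L+2)}}<1$. Define $\epsilon_0:=\epsilon$ and
$\epsilon_{k+1}:=4\ell\epsilon_k^{1/4}$. By induction,
\[
 \epsilon\leq\epsilon_k\leq(4\ell)^{4/3}\epsilon^{4^{-k}}\leq1/16\qquad(0\leq k\leq L).
\]
We first remove the competitors from the comparison tests, one at a time. For $k=0,\dots,L$ we construct
sets $\cM=\cM_0\supset\dots\supset\cM_k$ and tests $Q_{m,v}$, for $m\in\cM$ and $v\in\cM^{L-k}$, such that for
all $Z$
\begin{align}
 Z[Q_{m(Z),v}]&\leq\epsilon_k\quad\text{for all }v,\label{eq:ind1}\\
 Z[Q_{m,v}^c]&\leq\epsilon_k\quad\text{if $(v,v')$ refutes $m$ at $Z$ for some }v'\in\cM_k^k.\label{eq:ind2}
\end{align}
For $k=0$ the given tests have these properties. Suppose that stage $k<L$ is complete, and write
$\delta:=\epsilon_k$. For $v\in\cM^{L-k-1}$ and $m'\in\cM_k$, let $V_{m,v,m'}$ be the projection which Lemma
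\ref{lem:logic}.1 assigns to $\Pi_{m'}$ and $Q_{m,(v,m')}$, with $\eta=\sqrt\delta$. By \eqref{eq:ind1} and
$V_{m,v,m'}\leq\Pi_{m'}$,
\[
 Z^\ast(V_{m(Z),v,m'})\leq4\sqrt\delta,\qquad\sum_{m'\in\cM_k}Z^\ast(V_{m(Z),v,m'})\leq\Lambda.
\]
Lemma \ref{lem:thinning}, with $\alpha=(Z,v)$ and $a=4\sqrt\delta\leq1$, gives $\cM_{k+1}\subset\cM_k$ over
which all these sums are at most $4\ell\sqrt\delta$. Let $Q_{m,v}$ be the projection which Lemma
\ref{lem:logic}.2 assigns to $(V_{m,v,m'})_{m'\in\cM_{k+1}}$, with $\eta=\delta^{1/4}$. Then
$Z[Q_{m(Z),v}]\leq4\ell\delta^{1/4}$, which is \eqref{eq:ind1} for $k+1$. Suppose next that $(v,m',v')$ refutes
$m$ at $Z$, with $(m',v')\in\cM_{k+1}^{k+1}$. Then $Z[\Pi_{m'}^c]\leq\delta$, and $Z[Q_{m,(v,m')}^c]\leq\delta$ by
\eqref{eq:ind2}. Hence $Z[V_{m,v,m'}^c]\leq6\sqrt\delta$, and
\[
 Z[Q_{m,v}^c]\leq12\sqrt\delta+2\delta^{1/4}\leq4\ell\delta^{1/4}.
\]
This is \eqref{eq:ind2} for $k+1$.

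After stage $L$ we have a single test $Q_m$ for each message. Write $\delta:=\epsilon_L$, and let $V_m$ be
the projection which Lemma \ref{lem:logic}.1 assigns to $\Pi_m$ and $Q_m^c$, with $\eta=\sqrt\delta$. Call $m$
\emph{excluded at $Z$} if some $w\in\cM_L^L$ refutes it at $Z$. By \eqref{eq:ind1} and \eqref{eq:ind2},
\[
 Z[V_{m(Z)}^c]\leq6\sqrt\delta,\qquad Z[V_m]\leq4\sqrt\delta\quad\text{if $m$ is excluded at $Z$}.
\]
If $m(Z)\in\cM_L$, then by (b) at most $L$ members of $\cM_L$ are not excluded at $Z$. Apply Lemma
\ref{lem:thinning} once more, with $X_{Z,m}:=Z^\ast(V_m)$ if $m$ is excluded at $Z$, and $X_{Z,m}:=0$
otherwise. We obtain $\cM'\subset\cM_L$ such that $\Sigma:=\sum_{m\in\cM'}V_m$ satisfies
\[
 Z[\Sigma]\leq L+4\ell\sqrt\delta\qquad(m(Z)\in\cM').
\]
Lemma \ref{lem:thinning} was used $L+1$ times, always with $a\geq\epsilon$. This gives the bound on $|\cM'|$.

Finally put $R:=(\Sigma+\delta^{1/4})^{-1/2}$ and $D_m:=RV_mR$, so that $\sum_{m\in\cM'}D_m\leq\eins$. Let
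$m=m(Z)\in\cM'$, and let the unit vector $\phi$ purify $Z(\sigma)$. By the Cauchy--Schwarz and Jensen
inequalities,
\[
 \|V_mR\phi\|\ \geq\ \langle\phi,R\phi\rangle-\|V_m^c\phi\|\,\|R\|
 \ \geq\ \big(L+4\ell\sqrt\delta+\delta^{1/4}\big)^{-1/2}-\sqrt6\,\delta^{1/8}.
\]
It follows that $\|V_mR\phi\|^2\geq1/L-(4\ell+6)\delta^{1/8}$. Since $4\ell+6\leq5\ell$ and
$\delta^{1/8}\leq\ell\,\epsilon^{4^{-(L+2)}}$, the claim follows.
\end{proof}

\subsection{Error levels below one half}\label{subsect:small}
We first supply the data to which Proposition \ref{prop:decoder} will be applied.

\paragraph{The family $\cZ$.}
Let $(u_m)_{m\in\cM}$ be at most $2^{O(n)}$ words of length $n$. For a quantum jammer, $\cZ$ consists of the
channels $\cN_{u_m}$, with label $m$. For a classical jammer, choose in each $K_a$ a $2^{-n}$-net with
$2^{O(n)}$ points. Then $\cZ$ consists, for each label $m$, of the states $\bigotimes_i\tau_i$ with $\tau_i$ in
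the net of $K_{u_{m,i}}$. Each state in $\cO(u_m)$ is within $n2^{-n}$ of one of them. In both cases
$\ell=O(n^2)$, and it suffices to bound the error on $\cZ$.

\paragraph{Comparison tests.}
Fix an informationally complete measurement $(F_y)$ on $\cH$ with finitely many outcomes, and Hermitian
operators $G_y$ with $\tau=\sum_y\tr(F_y\tau)G_y$ for all states $\tau$. Measure $(F_y)$ on each factor of a
state $\rho$ on $\cH^{\otimes n}$, with outcomes $Y_1,\dots,Y_n$. Let $\tau_i$ be the state of factor $i$ given
$Y_1,\dots,Y_{i-1}$. We call $\tau=(\tau_1,\dots,\tau_n)$ the \emph{conditional states} of $\rho$. For a product
state these are its factors. If $\rho\in\cO(x)$, then $\tau_i\in K_{x_i}$ for all $i$. This is also true for a
quantum jammer, because conditioning only changes the state at the $i$-th port.

Let $x$ be a word, and $w$ a possibly empty tuple of at most $L$ further words. A \emph{cell} is a maximal
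set $I$ of positions on which each of these words is constant. We write $x_I$ for the letter of $x$ on
$I$. For Hermitian operators $g=(g_1,\dots,g_n)$ define
\[
 \Delta(g|x,w):=\sum_I\frac{|I|}n\,\dist\Big(\frac1{|I|}\sum_{i\in I}g_i,\ K_{x_I}\Big).
\]
By convexity, $\Delta(g|x)\leq\Delta(g|x,w)$, and $\Delta(g|x,w)=0$ if $g_i\in K_{x_i}$ for all $i$. The operators
$G_{Y_i}-\tau_i$ are bounded martingale differences, and there are at most $|\cX|^{L+1}$ cells. Apply
Azuma's inequality to each real coordinate of each cell sum. For each $\kappa>0$ we find $\gamma>0$ such
that, for all large $n$ and all $\rho,x,w$,
\begin{equation}\label{eq:azuma}
 \Pr\Big(\big|\Delta\big((G_{Y_i})_i\big|x,w\big)-\Delta(\tau|x,w)\big|\geq\kappa\Big)\leq2^{-\gamma n}.
\end{equation}
Let $Q^\kappa_{x,w}$ be the sum of the operators $\bigotimes_iF_{y_i}$ over all outcomes with
$\Delta((G_{y_i})_i|x,w)\geq\kappa$. By \eqref{eq:azuma},
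\begin{equation}\label{eq:Q}
 \begin{aligned}
 \tr(\rho\,Q^\kappa_{x,w})&\leq2^{-\gamma n}&&\text{if $\Delta(\tau|x,w)=0$ almost surely},\\
 \tr(\rho\,Q^\kappa_{x,w})&\geq1-2^{-\gamma n}&&\text{if $\Delta(\tau|x,w)\geq2\kappa$ almost surely}.
 \end{aligned}
\end{equation}
By compactness there is $r>0$ such that, for each state $g$ and each tuple $(a_0,\dots,a_L)$ which is not
confusable,
\begin{equation}\label{eq:r}
 \sum_{j=0}^L\dist(g,K_{a_j})\geq r.
\end{equation}

\paragraph{Plausibility tests.}
These are provided by the following lemma.
\begin{lemma}\label{lem:universal}
For each $\theta>0$ there are $\kappa_0,\gamma>0$ such that, for all large $n$ and each type $q$, there are
projections $(\Pi_x)_{x\in T_q^n}$ on $\cH^{\otimes n}$ with the following properties.
\begin{enumerate}
 \item $|T_q^n|^{-1}\sum_x\Pi_x\leq2^{-n(\uchi(q)-\theta)}$.
 \item $\tr(\rho\,\Pi_x^c)\leq2^{-\gamma n}$ for each state $\rho$ whose conditional states satisfy
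 $\Delta(\tau|x)\leq\kappa_0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:universal}.
\end{proof}

All converse statements of the paper are contained in the next lemma.

\begin{lemma}\label{lem:converse}
For either jammer and all $\lambda<1$ we have $C^+(\fW,\lambda)\leq C_\infty(\fW)$. If $\lambda<1-\frac1{L+1}$, then
$C^+(\fW,\lambda)\leq\max_p\min\{\uchi(p),\Theta_L(p)\}$.
\end{lemma}
\begin{proof}
Take an $(n,M)$-code with maximal error at most $\lambda$. It has a subcode with
$M'\geq M(n+1)^{-|\cX|}$ messages whose codewords have one type $q_n$. Each product state with $i$-th factor in
$K_{u_{m,i}}$ belongs to the closed convex hull of $\cO(u_m)$. It is therefore decoded as $m$ with probability
at least $1-\lambda$.

In particular, the subcode has maximal error at most $\lambda$ for a memoryless channel $V$ which attains
$\uchi(q_n)$. Winter's strong converse for codes of constant type \cite{winter99} states that then
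\[
 \log M'\leq n\chi(q_n,V)+K\sqrt n,
\]
where $K$ depends only on $\lambda$, $d$ and $|\cX|$. This proves the first claim.

Let $\lambda<1-\frac1{L+1}$. If the codewords of $L+1$ messages were separated by no position, one product
state would be decoded as each of these messages with probability greater than $\frac1{L+1}$. This is
impossible. Hence each word is used at most $L$ times, and $M'\leq L\,\alpha_L(n,q_n)$. To conclude, choose
blocklengths along which the upper limit is attained and $q_n$ converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The converse is Lemma \ref{lem:converse} with $L=1$. For achievability, let
$0<R<\min\{\uchi(p),\Theta_1(p)\}$. By continuity of $\uchi$, there are a length $l$, a type $q$ with
$\uchi(q)>R$, and a set $A_0\subset T_q^l$ of more than $2^{lR}$ pairwise separated words. Apply the
Gilbert--Varshamov bound over the alphabet $A_0$. For some $c>0$ and each large multiple $k$ of $l$, we
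obtain
\[
 A\subset A_0^{k/l}\subset T_q^k,\qquad|A|=\lceil2^{kR}\rceil,
\]
such that any two words of $A$ are separated by at least $ck$ positions. Fix $\theta>0$ with
$\uchi(q)-\theta>R$, and take the projections $(\Pi_x)_{x\in T_q^k}$ from Lemma \ref{lem:universal}.

The set $A$ need not be robust against random noise. We repair this by arranging permuted copies of $A$ in
a tree. Fix an integer $b>2$, and put $n:=bk$ and $\cM:=A^b$. To each $v\in A^j$, $0\leq j<b$, we will assign a
permutation $\pi_v\in\fS_k$. For $v=(a_1,\dots,a_j)$ define
\[
 u_v:=\big(\pi_\emptyset(a_1),\ \pi_{(a_1)}(a_2),\ \dots,\ \pi_{(a_1,\dots,a_{j-1})}(a_j)\big),
\]
and let $\Pi_v$ be the tensor product of the projections belonging to the $j$ blocks of $u_v$. At the first
index where two messages differ, both use the same permutation. Their codewords are thus separated by at
least $ck$ positions, whatever the permutations are.

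Put $\Lambda:=|A|(n\log d+6)$ and $\Sigma_j:=\sum_{v\in A^j}\Pi_v$, with $\Sigma_0=1$. We choose the permutations
level by level so that $\Sigma_j\leq\Lambda$. Suppose that this has been done for $j<b$. Draw $\pi_v$,
$v\in A^j$, independently and uniformly. Then
\[
 \Sigma_{j+1}=\sum_{v\in A^j}\Pi_v\otimes\sum_{a\in A}\Pi_{\pi_v(a)}
\]
is a sum of independent operators, each bounded by $|A|$. Since $\pi_v(a)$ is uniform on $T_q^k$, Lemma
\ref{lem:universal} gives $\mathbb E\Sigma_{j+1}\leq\Lambda|A|2^{-k(\uchi(q)-\theta)}\leq\Lambda/6$ for large $k$. By
Theorem \ref{thm:chernoff},
\[
 \Pr(\|\Sigma_{j+1}\|\geq\Lambda)\leq d^n(e/6)^{n\log d+6}<1,
\]
so a suitable choice exists. After $b$ steps, $\sum_{m\in\cM}\Pi_m\leq\Lambda$.

We check the remaining hypotheses of Proposition \ref{prop:decoder} for $L=1$. Take
$Q_{m,m'}:=Q^\kappa_{u_m,u_{m'}}$ with $\kappa:=cr/(2b)$, and $\epsilon:=2^{-\beta n}$ with any sufficiently small
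$\beta>0$. Let $\rho$ be an output of some $Z$ with label $m'$. The conditional states of $\rho$, and those of
its marginals on the $b$ blocks, lie in the sets $K_a$ prescribed by $u_{m'}$. Condition (a) follows from
\eqref{eq:Q}, Lemma \ref{lem:universal} and a union bound over the blocks. Now let $m\neq m'$. On each cell
of $(u_m,u_{m'})$, the average of the conditional states lies in the set prescribed by $u_{m'}$. By
\eqref{eq:r},
\[
 \Delta(\tau|u_m,u_{m'})\geq\frac{ck}n\,r=2\kappa.
\]
So $m'$ refutes every other message at $Z$, which implies (b).

The proposition yields a code with exponentially small maximal error and at least
\[
 2^{-2\beta n}|A|^{b-2}(n\log d+6)^{-2}-2
\]
messages. Its rate is at least $(1-2/b)R-2\beta-o(1)$. Other blocklengths are covered by appending fewer
than $bl$ letters which the decoder ignores. Choosing first $b$ large and then $\beta$ small completes the
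proof.
\end{proof}

\subsection{Large error levels and the strong converse}
\begin{proof}[Proof of Theorem \ref{thm:large}]
The upper bound is in Lemma \ref{lem:converse}. Let $1<t<1/(1-\lambda)$ and
$0<R<C_\infty(\fW)-t^{-1}\log d$. Choose types $q_n$ converging to a maximizer of $\uchi$, and $\theta>0$ with
$t(C_\infty(\fW)-\theta-R)>\log d$. Draw $M=\lceil2^{nR}\rceil$ words $u_m$ independently and uniformly from
$T_{q_n}^n$. By Lemma \ref{lem:universal} and Theorem \ref{thm:chernoff},
\[
 \Pr\Big(\big\|\textstyle\sum_m\Pi_{u_m}\big\|\geq t\Big)\leq d^n\big(eM2^{-n(\uchi(q_n)-\theta)}\big)^t\longrightarrow0.
\]
For a realization outside this event, $D_m:=\Pi_{u_m}/t$ defines a code. Its maximal error is at most
$1-(1-2^{-\gamma n})/t$, which is below $\lambda$ for large $n$. Now let $t$ tend to $1/(1-\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
By Theorems \ref{thm:small} and \ref{thm:large}, each of the first two statements is equivalent to
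$C(\fW)=C_\infty(\fW)$.

Assume this equality. Product codes give $C(\fW\otimes V)\geq C(\fW)+C(V)$. Subadditivity of the Holevo
quantity for product cq channels gives $C_\infty(\fW\otimes V)\leq C_\infty(\fW)+C(V)$, and the third statement
follows. Let $\fW_j\to\fW$. Disjoint compact sets stay disjoint under small perturbations, so for large $j$
the function $\Theta_1$ of $\fW_j$ is at least that of $\fW$. The functions $\uchi$ converge uniformly. Hence
\[
 C(\fW)\leq\liminf_jC(\fW_j)\leq\limsup_jC(\fW_j)\leq\lim_jC_\infty(\fW_j)=C_\infty(\fW),
\]
and the fourth statement follows.

Assume the third statement, and take $V_t(a):=(1-t)\eins/|\cX|+t|a\rangle\langle a|$ on $\mathbb C^\cX$, with
$0<t<1$. Restricted to the inputs $(a,a)$, the channel $\fW\otimes V_t$ has pairwise disjoint sets
$K_a\otimes V_t(a)$. By Remark \ref{rem:disjoint} and data processing, $C(\fW\otimes V_t)\geq C_\infty(\fW)$. Since
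$C(V_t)\to0$ as $t\to0$, we obtain $C(\fW)=C_\infty(\fW)$.

Assume the fourth statement. Let $\fW_t$ act as $\fW$ with probability $1-t$, and with probability $t$ emit
the input letter in the summand $\mathbb C^\cX$. Its sets $K_a$ are pairwise disjoint for $t>0$. Therefore
$C(\fW)=\lim_{t\downarrow0}C(\fW_t)=\lim_{t\downarrow0}C_\infty(\fW_t)=C_\infty(\fW)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
The first claim is in Lemma \ref{lem:converse}. For the second, let $0<R<\min\{\uchi(p),\Gamma_L(p)\}$. Choose
types $q_n\to p$ and $\theta>0$ with $\uchi(p)-\theta>R$. Take $\kappa_0$ and the projections from Lemma
\ref{lem:universal}. Draw $M=\lceil2^{nR}\rceil$ words $u_m$ independently and uniformly from $T_{q_n}^n$, and
put $\Pi_m:=\Pi_{u_m}$. For large $n$, Theorem \ref{thm:chernoff} with $\mu=1$ shows that
$\sum_m\Pi_m\leq\Lambda:=n\log d+6$ with probability at least $1-2^{-6}$.

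Call a set of $L+1$ messages \emph{bad} if fewer than $cn$ positions separate its codewords. By type
counting, a given set is bad with probability at most $2^{-nE_n+o(n)}$. Here $E_n$ is the minimum of
$(L+1)H(q_n)-H(\pi)$ over all $\pi$ with marginals $q_n$ and mass at least $1-c$ on the confusable tuples. By
compactness, $\liminf_nE_n>LR$ for sufficiently small $c>0$. The expected number of bad sets is then
$o(M)$. Fix a realization with $\sum_m\Pi_m\leq\Lambda$ and at most $M/2$ bad sets, and delete one message from
each bad set. A set $\cM$ of at least $M/2$ messages remains.

Put $\kappa:=\frac12\min\{\kappa_0,cr/(L+1)\}$ and $Q_{m,w}:=Q^\kappa_{u_m,(u_{w_1},\dots,u_{w_L})}$. Let
$\epsilon:=2^{-\beta n}$ with $\beta>0$ sufficiently small. Condition (a) of Proposition \ref{prop:decoder} follows
from \eqref{eq:Q} and Lemma \ref{lem:universal}. For (b), recall that each $Z$ is now a product state, so its
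conditional states $\tau$ are not random. Let $B$ be a set of $L+1$ messages.

If $\Delta(\tau|u_m)>\kappa_0$ for some $m\in B$, then $(m(Z),\dots,m(Z))$ refutes $m$, because refining the cells
does not decrease $\Delta$. Otherwise Lemma \ref{lem:universal} gives $Z[\Pi_m^c]\leq\epsilon$ for all $m\in B$. The
codewords of $B$ define the same cells in whatever order they are listed. As $B$ is not bad,
\eqref{eq:r} gives
\[
 \sum_{m\in B}\Delta\big(\tau\,\big|\,u_m,(u_{m'})_{m'\in B\setminus\{m\}}\big)\geq cr.
\]
One summand is at least $2\kappa$. By \eqref{eq:Q}, the corresponding message is refuted by the other members
of $B$.

The proposition now gives codes of rate at least $R-(L+1)\beta-o(1)$ with maximal error at most
$1-1/L+o(1)$. Since $\beta$ can be arbitrarily small, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ends}]
If $h\geq3$, no position separates $h-1$ words, so $\Theta_{h-2}=0$ and Theorem \ref{thm:levels}.1 applies.
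For $h=2$ the assertion about vanishing capacity is empty. Let $p$ be uniform on $\cX$. Then $\uchi(p)>0$.
Also $\Gamma_{h-1}(p)>0$, because $p^{\otimes h}$ is not supported on confusable tuples. Theorem
\ref{thm:levels}.2 completes the proof of the first claim.

For the second, let $p$ maximize $\uchi$. Let $(X_0,\dots,X_L)$ have a distribution $\pi$ admitted in the
definition of $\Gamma_L(p)$. Put $Y:=\{X_0,\dots,X_L\}$, so that $H(Y)\leq|\cX|$. For each value of $Y$ choose
$\tau_Y\in\bigcap_{a\in Y}K_a$. Then $V_j(a):=\mathbb E[\tau_Y|X_j=a]$ belongs to $K_a$ whenever $p(a)>0$. Each
$\tau_Y$ has the form $(1-t)\tau_Y'+t\eins/d$ with a state $\tau_Y'$. Convexity of $\chi$ in the channel and
data processing give
\[
 \uchi(p)\leq\chi(p,V_j)\leq(1-t)I(X_j;Y).
\]
Since $H(\pi)\leq H(Y)+\sum_jH(X_j|Y)$, we obtain
\[
 (L+1)H(p)-H(\pi)\ \geq\ \sum_{j=0}^LI(X_j;Y)-|\cX|\ \geq\ L(1+t)\uchi(p)-|\cX|\ \geq\ L\,\uchi(p).
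\]
Thus $\Gamma_L(p)\geq C_\infty(\fW)$, and Theorems \ref{thm:large} and \ref{thm:levels} give the claim.
\end{proof}

\begin{example}\label{ex:triangle}
Let $\tau_1,\tau_2,\tau_3$ be qubit states whose Bloch vectors have length $9/10$ and sum to zero. On input
$a\in\{1,2,3\}$, a classical jammer selects one of the two states $\tau_b$ with $b\neq a$. The sets $K_a$ are
the sides of an equilateral triangle. Any two of them meet, but all three do not.

The permutations of the three states are implemented by unitaries. By concavity in $p$ and convexity in
$V$, the value $C_\infty$ is attained at the uniform distribution $p$ and the midpoints of the sides. Hence
\[
 C_\infty(\fW)=1-H\big(\tfrac{29}{40},\tfrac{11}{40}\big)=0.151\ldots
\]
There are $21$ confusable triples, so $\Gamma_2(p)\geq\frac12\log\frac{27}{21}=0.181\ldots$, while $\Theta_1=0$.
Our theorems give
\[
 C(\fW,\lambda)=C^+(\fW,\lambda)=
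 \begin{cases}0&(\lambda<1/2),\\ C_\infty(\fW)&(\lambda>1/2).\end{cases}
\]
If a noiseless bit channel is used in parallel, then $\Theta_1\leq1$, and the two values become $1$ and
$1+C_\infty(\fW)$. So the strong converse can fail at positive capacity.

The failure persists for classical channels with ordinary decoding sets. Replace the qubit by the outcome
of an informationally complete measurement, which preserves confusability. By Corollary \ref{cor:ends},
the capacity is still $1$ below $\lambda=1/2$ and larger than $1$ above it. Now append an independent fair bit to
each output. With these $n$ bits, decoding sets simulate any randomized decoder, losing at most $2^{-n}$ in
each success probability.
\end{example}

\begin{remark}\label{rem:trifference}
Replace $\tau_1,\tau_2,\tau_3$ by three orthogonal states, and let $1/2<\lambda<2/3$. By the proof of Lemma
\ref{lem:converse}, any three codewords must then have three different letters at some position. This
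condition is also sufficient, since each output is then compatible with at most two codewords. The best
rate of such codes is the subject of the trifference problem \cite{elias88,km88}, which to our knowledge is
unsolved.
\end{remark}

\section{Conclusion}
For arbitrarily varying cq channels with a finite alphabet, a finite-dimensional output and deterministic
codewords, the maximal error capacity does not depend on the error level as long as this level is below
$1/2$. It is given by \eqref{eq:main} for classical and for finite-dimensional quantum jammers. The
zero-error term in this formula is the only obstruction to the strong converse. It is also the only
obstruction to the forms of additivity and stability in Corollary \ref{cor:equiv}.

We do not know whether the upper bound in Theorem \ref{thm:levels} is tight on
$(1-\frac1L,1-\frac1{L+1})$ for $L\geq2$. The tree construction separates pairs of codewords, but not larger
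tuples. We have proved the lower bound of that theorem only for classical jammers. Jammers which adapt to
earlier outputs are not covered either, because Proposition \ref{prop:decoder} needs a bound on the number
and dimension of the jamming strategies.

\appendix
\section{The universal projections from \cite{hayashi09}}\label{app:universal}
Let $\omega_k$ be the marginal on $\cH^{\otimes k}$ of the maximally mixed state on the symmetric subspace
$\mathrm{Sym}^k(\cH\otimes\cH)$. We use the following standard facts \cite{hayashi09,ckr09}. The symmetric
subspace has dimension at most $(k+1)^{d^2}$. The projection onto it equals its dimension times
$\int|\varphi\rangle\langle\varphi|^{\otimes k}d\varphi$, where $d\varphi$ is the uniform distribution on unit vectors.
The canonical purification of a permutation invariant state $\rho$ lies in this subspace, so that
$\rho\leq(k+1)^{d^2}\omega_k$. Finally, $\omega_k$ is positive definite, commutes with all permutations, and is
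itself a linear combination of permutations.

\begin{proof}[Proof of Lemma \ref{lem:universal}]
For $x\in T_q^n$ let $\omega_x:=\bigotimes_a\omega_{nq(a)}$, where the factor with index $a$ acts on the positions
at which $x$ has the letter $a$. This state commutes with $\omega_n$. Put $N:=(n+1)^{d^2|\cX|}$ and
\[
 \Pi_x:=\big\{\omega_x\geq N2^{n(\uchi(q)-\theta)}\omega_n\big\}.
\]
Then $\Pi_x\leq N^{-1}2^{-n(\uchi(q)-\theta)}\omega_n^{-1/2}\omega_x\omega_n^{-1/2}$. The average of $\omega_x$ over
$T_q^n$ is permutation invariant, and hence at most $N\omega_n$. This proves the first claim.

For the second claim, all estimates below are uniform in $q$, $x$, $\rho$ and $V$. The Holevo quantity is a
uniformly continuous function of the joint input-output state. We can therefore choose $\kappa_0>0$ such
that $\chi(q,V)\geq\uchi(q)-\theta/2$ for each cq channel $V$ with
\begin{equation}\label{eq:close}
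 \sum_aq(a)\dist(V(a),K_a)\leq3\kappa_0.
\end{equation}
Let $V$ satisfy \eqref{eq:close}. We show that $\tr(V_x\Pi_x^c)$ is exponentially small. Put
\[
 \bar V:=\sum_aq(a)V(a),\qquad s_1:=\sum_aq(a)S(V(a))+\frac\theta5,\qquad s_2:=S(\bar V)-\frac\theta5.
\]
Since $s_2-s_1\geq\uchi(q)-\frac9{10}\theta$, for large $n$ we have
\[
 \Pi_x^c\leq P_1+P_2,\qquad P_1:=\{\omega_x<2^{-ns_1}\},\quad P_2:=\{\omega_n>2^{-ns_2}\}.
\]
The state $V_x$ commutes with $\omega_x$ and satisfies $V_x\leq N\omega_x$. Thus, for $0<t<1$,
\[
 \tr(V_xP_1)\leq(N2^{-ns_1})^t\prod_{i=1}^n\tr V(x_i)^{1-t}.
\]
The projection $P_2$ is permutation invariant and has rank at most $2^{ns_2}$. The average of $V_x$ over
$T_q^n$ is at most $(n+1)^{|\cX|}\bar V^{\otimes n}$. By H\"older's inequality,
\[
 \tr(V_xP_2)\leq(n+1)^{|\cX|}\big(2^{ts_2}\tr\bar V^{1+t}\big)^{n/(1+t)}.
\]
As $t\to0$, the R\'enyi entropies of order $1\pm t$ converge to $S$, uniformly on $\cS(\cH)$. For a small $t$
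depending only on $\theta$ and $d$, both bounds are therefore exponentially small.

Now let $\rho$ be as in the lemma. By \eqref{eq:azuma}, the test $Q:=Q_x^{2\kappa_0}$ has exponentially small
probability in $\rho$. Both $Q$ and $\Pi_x$ commute with the permutations which fix $x$. Averaging $\rho$ over
these permutations gives a state $\bar\rho$ with the same expectations of $Q$ and $\Pi_x$. If $V$ violates
\eqref{eq:close}, then \eqref{eq:azuma} shows that $\tr(V_xQ^c)$ is exponentially small. So is the fidelity
\[
 \big\|\sqrt{\bar\rho}\sqrt{V_x}\big\|_1\leq\sqrt{\tr(\bar\rho\,Q)}+\sqrt{\tr(V_xQ^c)}.
\]
The canonical purification $\psi$ of $\bar\rho$ lies in $\bigotimes_a\mathrm{Sym}^{nq(a)}(\cH\otimes\cH)$. Inserting
the integral formula for the projection onto this space, we obtain
\[
 \sqrt{\tr(\rho\,\Pi_x^c)}=\|\Pi_x^c\psi\|\leq N\max_\varphi\ |\langle\varphi,\psi\rangle|\,\|\Pi_x^c\varphi\|,
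\]
where $\varphi$ ranges over the unit vectors $\bigotimes_a\varphi_a^{\otimes nq(a)}$. Each such vector purifies $V_x$
for some cq channel $V$. If $V$ satisfies \eqref{eq:close}, the last factor is exponentially small. If it
does not, then $|\langle\varphi,\psi\rangle|$ is bounded by the fidelity above. As $N$ is polynomial in $n$, the
second claim follows.
\end{proof}

\end{document}
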